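\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\TT}{\mathbb T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathbf i}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On power nonnegative block Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bi-infinite banded $d$-level block Toeplitz matrix is described by a square matrix of Laurent polynomials in $d$ variables. We ask when such a matrix, with complex coefficients, has a nonnegative power, and we obtain two characterizations valid for every $d$ and every block size. First, some power is nonnegative and primitive if and only if the symbol satisfies two conditions of Perron--Frobenius type and each boundary layer of bounded thickness becomes nonnegative in suitable powers. Second, without any irreducibility assumption, we characterize the matrices having a power that is positive in every position allowed by their graph. This characterizes power nonnegativity whenever no exact cancellation occurs in the powers. For one variable and algebraic coefficients we deduce that the existence of a primitive power is decidable.
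\end{abstract}
\maketitle

\section{Introduction}
A complex matrix is \emph{power nonnegative} if one of its powers has only nonnegative entries. Tudisco, Cardinali and Di Fiore \cite{TCD} showed that much of the Perron--Frobenius theory holds for such a matrix when the nonnegative power is irreducible. For finite matrices the converse direction is now understood as well: power nonnegativity can be read off the spectral decomposition \cite{DOW,DC}. Is there a converse for infinite matrices, where one exponent has to work for a number of entries that grows with the exponent itself?

We study this question for bi-infinite banded block Toeplitz matrices, that is, for $n\times n$ matrices of Laurent polynomials in $d$ variables. Finite matrices are the case $d=0$. The case $n=1$ is the problem of polynomials with a nonnegative power \cite{H92,DA03,TT,MS}. For $n\geq2$ we know of no earlier criterion, even in one variable.

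Theorem \ref{main} characterizes, for all $n$ and $d$, the matrices having a nonnegative primitive power. Its conditions are two spectral properties of the symbol and the power nonnegativity of certain truncations, which are matrices in $d-1$ variables. For $d=1$ the truncations are finite matrices, and for algebraic coefficients we obtain a decision procedure (Corollary \ref{decide}). Theorem \ref{graph} drops irreducibility and characterizes the matrices having a power that is positive wherever their graph allows it. Thus power nonnegativity is characterized for all matrices whose powers show no exact cancellation (Corollary \ref{generic}). Reducible matrices with exact cancellations are not covered.

\subsection{Notations and preliminaries}
The zero matrix is $O$, inequalities are entrywise, and $\rho(M)$ is the spectral radius of $M$. The imaginary unit is $\ii$ and the unit circle is $\TT$. Vectors of variables are multiplied entrywise, and $1$ also denotes $(1,\dots,1)$. A constant matrix $M$ is \emph{power positive} if $M^k>O$ for some $k\geq 1$.

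A property holds \emph{for divisible $m$} if there is $k\geq1$ such that it holds for all positive multiples $m$ of $k$. An \emph{exponential polynomial} is a sum $\sum_\lambda p_\lambda(m)\lambda^m$ with distinct nonzero bases $\lambda$ and polynomials $p_\lambda$. It is \emph{nondegenerate} if no quotient of two distinct bases is a root of unity. We shall use the following known results.

\begin{theorem}\label{known}
\leavevmode
\begin{enumerate}
\item[1.] \cite[Thms.~3.1 and 3.8]{TCD} A power positive matrix $M$ has a simple eigenvalue $\lambda_1(M)\neq0$ which exceeds all the others in modulus, and its spectral projector is positive.
\item[2.] (Wielandt, see \cite{BP}) If $M\geq O$ is irreducible, $|X|\leq M$ and $\rho(X)\geq\rho(M)$, then $X=\omega DMD^{-1}$ with $\omega\in\TT$ and $D$ diagonal and unitary.
\item[3.] (Skolem--Mahler--Lech, see \cite{EPSW}) In characteristic zero, a nonzero nondegenerate exponential polynomial vanishes at finitely many integers.
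\item[4.] (Berstel, see \cite[Ch.~8]{BR}) If $M\geq O$ and $(M^m)_{ij}$ equals a nonzero exponential polynomial for large $m$, then the quotients of its bases of largest modulus are roots of unity.
\end{enumerate}
\end{theorem}

\section{Power nonnegative matrices of polynomials}
Let $A=A(z)=\sum_{\alpha\in\ZZ^d}A_\alpha z^\alpha$ be a finite sum, where the $A_\alpha$ are complex $n\times n$ matrices. It is the symbol of the block Toeplitz matrix $(A_{\beta-\alpha})_{\alpha,\beta\in\ZZ^d}$, whose $m$-th power has symbol $A^m$. We write $a^m_{ij}(\alpha)$ for the coefficient of $z^\alpha$ in $(A^m)_{ij}$, and $A\geq O$ if all $A_\alpha\geq O$.

A \emph{graph carrying $A$} is a finite set $\Gamma$ of triples $e=(i,j,\alpha)$ which contains all those with $(A_\alpha)_{ij}\neq0$. The smallest one is denoted by $\Gamma(A)$. We view $e$ as an edge from the \emph{state} $i$ to the state $j$, with \emph{displacement} $\alpha$ and \emph{weight} $w(e)=(A_\alpha)_{ij}$. Along a walk, displacements add and weights multiply. The \emph{type} of a walk of length $m$ and displacement $\alpha$ is $(m,\alpha)\in\ZZ^{1+d}$. Thus $a^m_{ij}(\alpha)$ is the total weight of the walks of type $(m,\alpha)$ from $i$ to $j$. The triples $(i,j,\alpha)$ for which such a walk exists form a graph $\Gamma^m$ carrying $A^m$.

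\begin{definition}
The matrix $A$ is \emph{primitive} if $A\geq O$ and $A(1)$ is primitive. It is \emph{power nonnegative} if $A^k\geq O$ for some $k\geq1$. It is \emph{power positive on $\Gamma$} if, for some $k\geq 1$, all the edges of $\Gamma^k$ have positive weight.
\end{definition}

If $A^k$ is nonnegative and irreducible, which is the main hypothesis in \cite{TCD}, then a further power is a direct sum of primitive matrices, up to a permutation. So the primitive case is the basic one.

For $n=1$, Handelman \cite{H92} proved that a real power nonnegative polynomial with $A(1)>0$ has all its large powers nonnegative. De Angelis \cite{DA03} characterized the polynomials in one variable whose large powers have strictly positive coefficients, and Tan and To \cite{TT} did the same for forms in several variables. Michelen and Sahasrabudhe \cite{MS} settled the nonnegative case in one variable. For matrices, the earlier work known to us \cite{MT93,H09} starts from a matrix that is already nonnegative and studies its action on signed vectors, in the manner of \cite{H86}.

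\begin{example}
The matrix
\[
A=\begin{pmatrix}1+z+z^2&z+z^2\\ z+z^2&-1-z+z^2\end{pmatrix}
\]
has a primitive square, with $(A^2)_{12}=2z^3+2z^4$ and $(A^2)_{22}=1+2z+2z^4$. The constant term of $A^m$ is $\diag(1,(-1)^m)$, so no nonzero scalar multiple of $A$ has all its large powers nonnegative. This can happen neither for $d=0$ \cite{TCD} nor for $n=1$ \cite{H92}, and it is the reason why we work with divisible exponents.
\end{example}

Write $\det(\lambda I-A)=\lambda^n+\sum_{s=1}^nc_s(z)\lambda^{n-s}$. If $A$ is not nilpotent, let $W=W(A)$ be the convex hull of the points $\alpha/s$ such that $z^\alpha$ occurs in $c_s$. For $A\geq O$ this is the weight-per-symbol polytope of Marcus and Tuncel \cite{MT91}. The spectral radius is comparable with $\max_s|c_s|^{1/s}$, and the maximum of $|c_s|$ on a torus is comparable with its largest monomial. Hence
\begin{equation}\label{support}
\log\max_{\zeta\in\TT^d}\rho(A(\zeta e^u))=\max_{p\in W}p\cdot u+O(1),\qquad u\in\RR^d .
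\end{equation}
In particular $W(A^k)=kW(A)$.

For each facet $F$ of $W$ we fix an integer linear form $\ell_F$ which attains its minimum $h_F$ over $W$ exactly on $F$. A point has no facets. The \emph{level} of the type $(m,\alpha)$ is $\ell_F(\alpha)-mh_F$. Since $A^m=-\sum_sc_sA^{m-s}$ for $m\geq n$, induction on $m$ gives a constant $C\geq0$ such that
\begin{equation}\label{level}
a^m_{ij}(\alpha)\neq0\quad\Longrightarrow\quad \ell_F(\alpha)-mh_F\geq-C .
\end{equation}

\section{Main results}
\begin{theorem}\label{main}
A complex matrix $A$ of Laurent polynomials in $d$ variables has a primitive power if and only if the following conditions hold.
\begin{enumerate}
\item[(i)] The constant matrix $A(x)$ is power positive for every $x>0$.
\item[(ii)] If $x>0$, $\zeta\in\TT^d$ and $\rho(A(\zeta x))\geq\rho(A(x))$, then there are $k\geq1$, $\omega\in\TT$ and a diagonal unitary $D$ such that $A(\zeta z)^k=\omega DA(z)^kD^{-1}$ for all $z$.
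\item[(iii)] For every facet $F$ of $W$ and every $N$, the coefficients $a^m_{ij}(\alpha)$ with $\ell_F(\alpha)\leq mh_F+N$ are nonnegative for divisible $m$.
\end{enumerate}
\end{theorem}

The exponents in the three conditions may depend on $x$, $\zeta$ and $N$. No uniformity is assumed.

\begin{proof}[Proof of necessity]
Let $A^k$ be primitive. Then (i) and (iii) are clear. In (ii), Wielandt's theorem gives $A(\zeta x)^k=\omega DA(x)^kD^{-1}$. This is a case of equality in the triangle inequality, so $\zeta^\alpha=\omega D_{ii}/D_{jj}$ whenever $a^k_{ij}(\alpha)\neq0$. The identity therefore holds for all $z$.
\end{proof}

Sufficiency takes the next four subsections. Conditions (i) and (ii) control the coefficients whose distance from the boundary of $mW$ is at least $\ep m$, and (iii) controls those at bounded distance. The difficulty lies in between. Near a face the symbol may become reducible and several eigenvalues may meet the dominant one, so that no spectral gap is available. We treat this range by exchanging negative edges for positive walks. An exchange of this kind was used in \cite{MS}, for $n=d=1$, up to distance $m^{1-\ep}$. Here all the exchanges are summed exactly, and this allows us to reach distance $\ep m$.

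\subsection{A normal form}
Conditions (i)--(iii) pass to the powers of $A$, so we may replace $A$ by a power whenever it is convenient.

\begin{lemma}\label{normal}
In proving sufficiency we may assume that $d\geq1$ and that
\begin{enumerate}
\item[(N1)] $A$ is real and $\beta(x):=\lambda_1(A(x))>0$ for all $x>0$;
\item[(N2)] $\rho(A(\zeta x))<\rho(A(x))$ for all $x>0$ and $\zeta\in\TT^d\setminus\{1\}$;
\item[(N3)] the vertices of $W$ are integer points, and for each facet $F$ there are integers $g_F(1),\dots,g_F(n)$ such that every edge $e=(i,j,\alpha)$ of $\Gamma(A)$ satisfies
\[
\delta_F(e):=\ell_F(\alpha)-h_F+g_F(i)-g_F(j)\geq0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(N2) Let $\Theta_k$ be the set of $\zeta$ for which the identity in (ii) holds with exponent $k$. It is a closed subgroup of $\TT^d$, and $\Theta_k\subset\Theta_{kl}$. By (ii) the group $\Theta=\bigcup_k\Theta_k$ equals $\{\zeta\mid\rho(A(\zeta))\geq\rho(A(1))\}$, so it is closed. Hence it has a dense finitely generated subgroup, and $\Theta=\Theta_k$ for divisible $k$.

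Take such a $k$ with $A(1)^k>O$, and choose an exponent $\alpha_i$ occurring in $(A^k)_{i1}$. Let $b_1,\dots,b_{d'}$ be a basis of the annihilator of $\Theta$ in $\ZZ^d$. If $\alpha$ occurs in $(A^k)_{ij}$, then $\alpha-\alpha_1-\alpha_i+\alpha_j$ belongs to this annihilator. Thus
\[
A(z)^k=z^{\alpha_1}\diag(z^{\alpha_i})\,B(z^{b_1},\dots,z^{b_{d'}})\diag(z^{\alpha_i})^{-1}
\]
for a matrix $B$ in $d'$ variables. The substitution is onto, both on positive vectors and on tori, and its kernel in $\TT^d$ is $\Theta$. So $B$ satisfies (i), (iii) and (N2), and we replace $A$ by $B$. If $d'=0$ we are done by (i).

(N1) The closed sets $\{x>0\mid A(x)^k\text{ is real}\}$ cover the open orthant. By Baire's theorem one of them has an interior point, so that $A^k$ has real coefficients. Its dominant eigenvalue is then real, and $A^{2k}$ satisfies (N1).

(N3) Passing to a power makes the vertices integral. Fix $F$, let $C$ be as in \eqref{level}, and choose $k$ such that the coefficients of level at most $nC$ are nonnegative whenever $k\mid m$. Suppose that $k$ divides $m$ and $m'$, and that $a^m_{ij}(\alpha)$ and $a^{m'}_{jl}(\alpha')$ are positive with total level at most $(n-1)C$. Then $a^{m+m'}_{il}(\alpha+\alpha')>0$, because by \eqref{level} both factors of each nonzero term in this coefficient of $A^mA^{m'}$ have level at most $nC$.

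Assume that $\Gamma(A^k)$ has a simple cycle of negative level. Its edges, and all the initial segments of its repetitions, have level at most $(n-1)C$. Going around the cycle we then find positive coefficients of arbitrarily negative level, contrary to \eqref{level}. So all closed walks of $\Gamma(A^k)$ have nonnegative level. Replace $A$ by $A^k$, and let $g_F(j)$ be the least level of a walk ending at $j$.
\end{proof}

These properties persist in the powers of $A$. We call $\delta_F$ the \emph{depth}. It is additive along walks, and the depth of a walk, or of a coefficient, is determined by its endpoints and its type.

The \emph{truncation} $T_{F,N}$ is the matrix with states $(i,r)$, $0\leq r\leq N$, which has a copy of each edge $e=(i,j,\alpha)$ going from $(i,r)$ to $(j,r+\delta_F(e))$, whenever $r+\delta_F(e)\leq N$. The coefficients of its powers are those of the powers of $A$ having depth at most $N$. So, given (N3), condition (iii) says that \emph{all the truncations are power nonnegative}. Up to a monomial factor, a diagonal similarity by monomials and a change of variables, $T_{F,N}$ involves only $d-1$ variables.

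In Lemmas \ref{bulk}--\ref{exchange} we assume (i), (iii) and (N1)--(N3).

\subsection{The interior of the polytope}
The next lemma is the matrix form of the scalar saddle point argument of \cite{DA94,DA03,BE}.

\begin{lemma}\label{bulk}
The polytope $W$ has dimension $d$. If $\cK$ is a compact subset of its interior, then for large $m$ we have $a^m_{ij}(\alpha)>0$ whenever $\alpha/m\in\cK$.
\end{lemma}

\begin{proof}
The function $f(u)=\log\beta(e^u)$ extends holomorphically near $\RR^d$, and by (N2) we have $\operatorname{Re}f(u+\ii\theta)<f(u)$ for small real $\theta\neq0$. Fix real $u$ and $\theta\neq0$. Then $s\mapsto f(u+s\theta)$ is not affine. Let $bs^p$ be its first nonzero Taylor term of degree $p\geq2$. Letting $s\to0$ along the ray of argument $\psi$ we get $b(\cos p\psi-\cos^p\psi)\leq0$. The choice $\psi=\pi/p$ gives $b>0$, and then $\psi=2\pi/p$ gives $p=2$. So the Hessian $f''$ is positive definite.

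By (N2), the left side of \eqref{support} is $f(u)$. If $W$ lay in a hyperplane, $f$ would be linear up to $O(1)$ along a line, contrary to strict convexity. Moreover \eqref{support} shows that for $\alpha/m\in\cK$ the function $f(u)-u\cdot\alpha/m$ attains its minimum at a point $u$ in a fixed compact set. At this point $\nabla f(u)=\alpha/m$. Now
\[
\bigl(a^m_{ij}(\alpha)\bigr)_{ij}=(2\pi)^{-d}\int_{[-\pi,\pi]^d}A(e^{u+\ii\theta})^m\,e^{-\alpha\cdot(u+\ii\theta)}\,d\theta .
\]
By (N2) and compactness, outside a neighbourhood of $\theta=0$ the matrix $A^m$ is exponentially smaller than $e^{mf(u)}$. Inside a small neighbourhood it equals $e^{mf(u+\ii\theta)}\Pi(e^{u+\ii\theta})$ up to such an error, where $\Pi$ is the spectral projector. By Laplace's method the right side is
\[
e^{mf(u)-\alpha\cdot u}\bigl((2\pi m)^d\det f''(u)\bigr)^{-1/2}\bigl(\Pi(e^u)+o(1)\bigr),
\]
uniformly in $\alpha$. Since $\Pi(e^u)>O$, the lemma follows.
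\end{proof}

\subsection{Positive walks near the boundary}
Condition (iii) only provides nonnegative coefficients. We now show that enough of them are positive.

Call $m$ \emph{$N$-good} if all the coefficients of $A^m$ having $\delta_F\leq N$ for some $F$ are nonnegative. By (iii), divisible $m$ are $N$-good. Since depths are nonnegative, we have the following \emph{product rule}. If $m$ and $m'$ are $N$-good, so is $m+m'$. If moreover $a^m_{ij}(\alpha)$ and $a^{m'}_{jl}(\alpha')$ are positive, with total depth $\delta_F\leq N$ for some $F$, then $a^{m+m'}_{il}(\alpha+\alpha')>0$.

For a vertex $V$ of $W$, let $K_V$ be the cone generated by $W-V$, and set
\[
M^V_{ij}=\{\gamma\in\ZZ^d\mid a^m_{ij}(mV+\gamma)>0\text{ for divisible }m\}.
\]
The product rule gives $M^V_{ij}+M^V_{jl}\subset M^V_{il}$, and (N3) gives $M^V_{ii}\subset K_V$.

\begin{lemma}\label{vertex}
Every $M^V_{ij}$ is nonempty, every $M^V_{ii}$ generates the group $\ZZ^d$, and $0\in M^V_{vv}$ for some state $v=v(V)$.
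\end{lemma}

\begin{proof}
Let $\ell$ and $\delta$ be the sums of the $\ell_F$ and of the $\delta_F$ over the facets containing $V$. Let $X(y,z)$ be the matrix to which each edge $e=(i,j,\alpha)$ contributes $w(e)y^{\delta(e)}z^{\alpha-V}$. It is a polynomial in $y$. For $y>0$, define $x>0$ by $x^\alpha=y^{\ell(\alpha)}$. Then $X(y,z)$ is similar to $(xz)^{-V}A(xz)$ through a positive diagonal matrix.

The form $\ell$ attains its minimum over $W$ only at $V$. So the coefficients of the characteristic polynomial $\chi$ of $X(0,z)$ are the coefficients of $z^{sV}$ in $c_s$. Thus $\chi$ does not depend on $z$, and it has a nonzero root because $V$ is a vertex. Passing to a power, which does not change the sets $M^V_{ij}$, we may assume that no quotient of distinct nonzero roots of $\chi$ is a root of unity.

For small $y$ and $z\in\TT^d$, let $E(y,z)$ be the spectral projector of $X(y,z)$ for the eigenvalues close to the nonzero roots of $\chi$. The Taylor coefficients in $y$ of $(\lambda I-X)^{-1}$ are Laurent polynomials in $z$, and rational functions of $\lambda$ with poles at the roots of $\chi$. Taking residues, the coefficient of $y^rz^\gamma$ in $(X^mE)_{ij}$ is a nondegenerate exponential polynomial in $m$. For large $m$ it equals the same coefficient of $(X^m)_{ij}$, which is $a^m_{ij}(mV+\gamma)$ for at most one $r$ and zero for the others. If the exponential polynomial is nonzero, then $\gamma\in M^V_{ij}$ by (iii) and the Skolem--Mahler--Lech theorem. Hence, for every $m$, the series $(X^mE)_{ij}$ involves only monomials $z^\gamma$ with $\gamma\in M^V_{ij}$.

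Fix a small $y>0$. The dominant eigenvalue $\mu=x^{-V}\beta(x)$ of $X(y,1)$ is one of those selected by $E$. So $\mu^{-m}(X^mE)_{ij}(y,1)$ has a positive limit, and $M^V_{ij}\neq\emptyset$. If $\zeta\in\TT^d$ satisfies $\zeta^\gamma=1$ on $M^V_{ii}$, then $(X^mE)_{ii}(y,\zeta)=(X^mE)_{ii}(y,1)$. This gives $\rho(X(y,\zeta))\geq\mu$, and $\zeta=1$ by (N2). Thus $M^V_{ii}$ generates $\ZZ^d$. Finally, the trace of $X(0,z)^m$ is a nonzero exponential polynomial independent of $z$, which proves the last claim.
\end{proof}

\begin{lemma}\label{exchange}
There is $N$ such that the following holds for divisible $k$. Let $F$ be a facet and $v$ a state. Let $1\leq l\leq2n$, and let $p\in F$ satisfy $lkp\in\ZZ^d$. Suppose that the coefficient $a^k_{ij}(\alpha)$ has depth greater than $N$ for every facet. Then for some $J\geq1$ the graph $\Gamma(A^k)$ has a walk from $i$ to $j$, of length $Jl+1$ and displacement $\alpha+Jlkp$, which has $v$ as an interior state and all of whose edges have positive weight and $\delta_F\geq1$.
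\end{lemma}

\begin{proof}
Let $r$ be the number of vertices of $W$. Write $p=\sum t_UU$ as a convex combination of the vertices of $F$, and choose a vertex $V$ of $F$ with $t_V\geq1/r$. The \emph{offset} of an edge of $\Gamma(A^k)$ is its displacement minus $kV$. Put $\gamma=\alpha-kV$. Then $|\gamma|\leq C_0k$ for a constant $C_0$, and $\ell_G(\gamma)\geq N-O(1)$ for all facets $G$ containing $V$. All the constants below are independent of $k$ and $N$.

By Lemma \ref{vertex}, $M^V_{vv}$ contains an interior point of $K_V$. Adding this point we obtain offsets $\gamma_i\in M^V_{iv}$ and $\gamma'_j\in M^V_{vj}$ with $\delta_F\geq1$. They give the first and the last edge of the walk. The other $Jl-1$ edges will go from $v$ to $v$.

If $d=1$, then $p=V$ and we may assume $K_V=[0,\infty)$. The semigroup $M^V_{vv}$ contains all the integers from some $N_0\geq1$ on. Let $J$ be the largest integer with $(Jl-1)N_0\leq\gamma-\gamma_i-\gamma'_j$. For large $N$ we have $J\geq2$, and $\gamma-\gamma_i-\gamma'_j$ is a sum of $Jl-1$ integers in $[N_0,(l+1)N_0]$. For divisible $k$ all these are offsets of positive edges.

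Let $d\geq2$, and let $\cV$ be the set of vertices $U\neq V$ lying on a common facet with $V$. The vectors $U-V$, $U\in\cV$, generate $K_V$. For $U\in\cV\cup\{V\}$ choose $\gamma_U=\gamma'+\gamma''$ in the interior of $K_V$, with $\gamma'\in M^V_{v,v(U)}$ and $\gamma''\in M^V_{v(U),v}$. There is $k_1$ such that
\begin{equation}\label{two}
a^k_{vv}\bigl(kV+\gamma_U+s(U-V)\bigr)>0\qquad\text{if }k_1\mid k,\quad k_1\mid s,\quad 0\leq s\leq k-2k_1 .
\end{equation}
To see this, apply the product rule to the coefficients of $A^{k_1}$, $A^s$ and $A^{k-s-k_1}$ with displacements $k_1V+\gamma'$, $sU$ and $(k-s-k_1)V+\gamma''$. Their total depth, for a facet containing $U$ and $V$, does not depend on $k_1$, $k$ or $s$. The edges in \eqref{two} have $\delta_F\geq1$.

A semigroup that generates $\ZZ^d$ contains a translate of every finite set. So there is $\eta_0\in\ZZ^d$ such that all the integer points within distance $k_1\sum_{U\in\cV}|U-V|$ of $\eta_0$ lie in $M^V_{vv}$ and in the interior of $K_V$. There is also $C_1$ such that every vector of $K_V$ of norm at most $2C_0k$ can be written as $\sum_{U\in\cV}\sigma_U(U-V)$ with $0\leq\sigma_U\leq C_1k$. Fix $J\geq r(2+r(C_1+2))$ and put
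\[
b_U=\lceil Jlt_U+C_1\rceil+1\quad(U\in\cV),\qquad b_V=Jl-2-\sum_{U\in\cV}b_U ,
\]
where $t_U=0$ for $U\notin F$. Then $b_V\geq0$, because $t_V\geq1/r$. The vector $\gamma^*=\gamma_i+\gamma'_j+\sum_{U\in\cV\cup\{V\}}b_U\gamma_U$ is bounded. Hence, if first $N$ and then $k$ are large enough,
\[
\gamma-\gamma^*-\eta_0=\sum_{U\in\cV}\sigma_U(U-V),\qquad 0\leq\sigma_U\leq C_1k .
\]
Round $\sigma_U+Jlkt_U$ down to a multiple $s_U$ of $k_1$. The total offset that we need is then
\[
\gamma+Jlk(p-V)=\gamma^*+\eta+\sum_{U\in\cV}s_U(U-V),
\]
where $\eta$ is one of the finitely many integer points near $\eta_0$ considered above. For large $k$ we have $s_U\leq(b_U-1)k\leq b_U(k-2k_1)$, so $s_U$ can be distributed among $b_U$ edges of the form \eqref{two}. Add $b_V$ edges of offset $\gamma_V$ and one of offset $\eta$. These are the required $Jl-1$ edges.
\end{proof}

\subsection{Absorbing the negative edges}
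\begin{lemma}\label{series}
For every $C\geq1$ there is $\eta>0$ with the following property. Let $q\geq4$, and let $\Psi(y,t)$ be a product of at most $\eta q$ factors
\[
1-Ky^r(1-y-t)^{-J},\qquad 0\leq K\leq C,\quad 1\leq r\leq C,\quad 0\leq J\leq C,
\]
with $r$ and $J$ integers. Then the coefficient $c_{a,p}$ of $y^at^p$ in $c=(1-y-t)^{-q}\Psi$ is positive for $0\leq a\leq\eta q$ and $0\leq p\leq Cq$.
\end{lemma}

\begin{proof}
Put $\theta=C/(C+\frac14)$ and choose $0<\sigma<1-\theta$ with $C\sigma(1-\sigma-\theta)^{-C}\leq\frac12$. Give power series the norm $\|\sum f_{ij}y^it^j\|=\sum|f_{ij}|\sigma^i\theta^j$. Each factor of $\Psi$ is within distance $\frac12$ of $1$, and its partial derivatives have norm bounded in terms of $C$. So for a suitable $\eta\leq\sigma/2$ the series
\[
E=(1-y-t)\,\partial_y\log\Psi,\qquad E'=(1-y-t)\,\partial_t\log\Psi
\]
have norm at most $q/2$. From $(1-y-t)\partial_yc=(q+E)c$ and $(1-y-t)\partial_tc=(q+E')c$ we obtain
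\begin{align*}
a\,c_{a,p}&=(q+a-1)c_{a-1,p}+a\,c_{a,p-1}+(Ec)_{a-1,p},\\
p\,c_{a,p}&=(q+p-1)c_{a,p-1}+p\,c_{a-1,p}+(E'c)_{a,p-1},
\end{align*}
where coefficients with a negative index are zero.

We show by induction on $a+p$ that, in the stated range, $c_{a,p}>0$, $c_{a-1,p}\leq\sigma c_{a,p}$ and $c_{a,p-1}\leq\theta c_{a,p}$. We have $c_{0,0}=1$. The inductive hypothesis gives $|(Ec)_{a-1,p}|\leq\|E\|c_{a-1,p}$ and $|(E'c)_{a,p-1}|\leq\|E'\|c_{a,p-1}$. Therefore
\[
a\,c_{a,p}\geq\tfrac q2\,c_{a-1,p},\qquad p\,c_{a,p}\geq(p+\tfrac q4)\,c_{a,p-1},
\]
and the three inequalities follow.
\end{proof}

Consider now a graph $\Gamma$ with $n$ states, real weights, and an integer depth $\delta=\delta_F$ which is nonnegative on all edges. An edge is \emph{flat} if its depth is zero and \emph{steep} otherwise. A \emph{$v$-loop} is a closed walk at $v$, made of flat edges, which has no intermediate visit to $v$. It is \emph{short} if its length is at most $2n$.

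\begin{lemma}\label{absorb}
Suppose that all flat edges have positive weight. Suppose also that for every state $v$, every short $v$-loop $\kappa$ and every edge $e$ with $w(e)\leq0$ there are an integer $J(e,\kappa)\geq1$ and a walk $u(e,\kappa)$ such that
\begin{itemize}
\item $u(e,\kappa)$ has the endpoints of $e$, and has $v$ as an interior state;
\item its edges are steep and have positive weight;
\item its type is that of $e$ plus $J(e,\kappa)$ times that of $\kappa$.
\end{itemize}
Then there is $\ep>0$ such that, for large $m$, all the edges of $\Gamma^m$ of depth at most $\ep m$ have positive weight.
\end{lemma}

\begin{proof}
Total weights do not change if a positive steep edge is split into parallel copies, with positive weights of the same sum. So we may assume that no edge occurs twice in the whole family of walks $u(e,\kappa)$. We shall partition the walks of given endpoints and type, of length $m$ and depth at most $\ep m$, into classes of positive total weight. Such a walk $\pi$ has at most $\ep m$ steep edges.

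\emph{Choice of a loop.} Let $\nu(e,\kappa)$ be the number of occurrences in $\pi$ of the first edge of $u(e,\kappa)$. For a state $v$ and a short $v$-loop $\kappa$ put
\begin{align*}
n_v&=\#\{\text{flat edges of $\pi$ ending at }v\}\\
&\qquad+\sum_{e,\kappa'}\nu(e,\kappa')J(e,\kappa')\,\#\{\text{edges of $\kappa'$ ending at }v\},\\
n_\kappa&=\#\{\text{occurrences of $\kappa$ in }\pi\}+\sum_e\nu(e,\kappa)J(e,\kappa),
\end{align*}
where $\kappa'$ runs over the short loops at all states. The two sums are $O(\ep m)$. Assign to $\pi$ the state $v$ that maximizes $n_v$, and then the short $v$-loop $\kappa$ that maximizes $n_\kappa$, breaking ties in a fixed order.

The state $v$ is visited at least $m/n-O(\ep m)$ times. Among the segments between consecutive visits, at most $m/(2n)$ are longer than $2n$, and at most $\ep m$ contain a steep edge. So for small $\ep$ and large $m$ the loop $\kappa$ exists and occurs at least $2c_0m$ times, where $c_0>0$ does not depend on $\ep$.

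\emph{The classes.} The \emph{skeleton} of a walk is obtained by deleting all its $v$-loops. The \emph{expanded skeleton} is then obtained by replacing each edge $e$ with $w(e)\leq0$ by $u(e,\kappa)$. Since $e$ and the edges of $u(e,\kappa)$ are steep, neither this replacement nor its inverse creates a $v$-loop. The class of $\pi$ consists of all the walks of length $m$ which have the same expanded skeleton as $\pi$, and the same sequence of $v$-loops different from $\kappa$.

The occurrences of the walks $u(e,\kappa)$ in the expanded skeleton have no edge in common. A member of the class is therefore obtained, in exactly one way, as follows. Contract some of these occurrences back to their edges $e$. Then insert, at the visits to $v$, the given sequence of $p$ loops different from $\kappa$, together with $q+\sum J(e,\kappa)$ copies of $\kappa$. Here the sum is over the contracted occurrences and $q$ is fixed by the length. For small $\ep$ we have $q\geq c_0m$.

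All the members have the same endpoints and type. A contraction lowers $\nu(e,\kappa)$ by one and adds $J(e,\kappa)$ copies of $\kappa$. So the numbers $n_{v'}$ for all states $v'$, and $n_{\kappa'}$ for all short $v$-loops $\kappa'$, are constant on the class. Hence all the members are assigned the same pair $(v,\kappa)$, and the classes form a partition.

\emph{The weight of a class.} Let $S$ be the number of visits of the expanded skeleton to $v$. It has the same depth as $\pi$, and it has a steep edge between any two visits, so $1\leq S\leq\ep m+1$. Number the occurrences of the walks $u(e,\kappa)$ by an index $s$. Let $r_s\geq1$ be the number of interior visits to $v$ of the $s$-th one, and put
\[
J_s=J(e,\kappa),\qquad K_s=-w(e)w(\kappa)^{J_s}/w(u(e,\kappa))\geq0 .
\]
There are at most $S$ occurrences.

The number of ways to insert $q'>0$ copies of $\kappa$, and $p$ further loops in a given order, at $S'$ visits is the coefficient of $y^{S'-1}t^p$ in $(1-y-t)^{-q'-1}$. This also holds for $S'=0$. Thus the weight of the class is a positive multiple of the coefficient of $y^{S-1}t^p$ in
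\[
(1-y-t)^{-q-1}\prod_s\bigl(1-K_sy^{r_s}(1-y-t)^{-J_s}\bigr).
\]
The numbers $K_s$, $r_s$, $J_s$ and $p/q\leq1/c_0$ are bounded independently of $\ep$ and $m$. For small $\ep$ and large $m$ the coefficient is positive by Lemma \ref{series}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
Assume the normal form of Lemma \ref{normal}. Take $N$ from Lemma \ref{exchange}, and an $N$-good $k$ to which that lemma applies. In $\Gamma(A^k)$ every negative edge has depth greater than $N$ for all facets.

Fix a facet $F$. A closed walk of length $l$ in $\Gamma(A^k)$ has displacement $lkp$ with $p\in W$, because all its depths are nonnegative, and $p\in F$ if the walk is flat. So Lemma \ref{exchange} provides the walks required by Lemma \ref{absorb}. Hence there is $\ep>0$ such that, for large $m$, the coefficients of $A^{km}$ with $\delta_F\leq\ep m$ for some $F$ are nonnegative. For the remaining coefficients $\alpha/(km)$ lies in a fixed compact subset of the interior of $W$, and they are positive by Lemma \ref{bulk}. Thus $A^{km}\geq O$ for large $m$. By (N1) also $A(1)^{km}>O$.
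\end{proof}

\begin{remark}\label{strict}
Let $A$ satisfy (i) and (N2), and let $\Gamma$ be a graph carrying $A$ such that (N3) holds on all the edges of $\Gamma$. Suppose that, for every $N$ and for divisible $m$, the edges of $\Gamma^m$ with $\delta_F\leq N$ for some $F$ have positive weight. Then $A$ is power positive on $\Gamma$. Indeed, Lemmas \ref{exchange} and \ref{absorb} allow edges of weight zero, so the proof above applies to $\Gamma^k$ in place of $\Gamma(A^k)$.
\end{remark}

\subsection{Reducible matrices}
Let $A$ be arbitrary and let $\Gamma$ carry $A$. For a strongly connected subgraph $P$ with at least one edge, let $A_P$ be the matrix formed by its states and edges, and put $\beta_P(x)=\rho(A_P(x))$. Let $\Lambda_P\subset\ZZ^{1+d}$ be the group generated by the types $(m,\alpha)$ of its closed walks, and let $W(P)$ be the convex hull of their means $\alpha/m$. The group $L_P=\{\alpha\mid(0,\alpha)\in\Lambda_P\}$ has rank $\dim W(P)$.

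For a facet $F$ of $W(P)$ all the closed walks of $P$ have nonnegative level, so $P$ has a depth $\delta_F\geq0$ as in (N3), possibly with rational values. Following the idea of \cite{MT91}, we define the \emph{phases} of $\Gamma$ recursively. The strong components of $\Gamma$ that have an edge are phases. If $P$ is a phase and $F$ is a facet of $W(P)$, then the strong components of the flat part of $P$ that have an edge are phases. By induction,
\begin{equation}\label{convex}
\text{a walk with the endpoints and type of a walk in a phase $P$ lies in $P$.}
\end{equation}
The phases of $\Gamma^k$ are the components of the graphs $P^k$, and by \eqref{convex} their weights are those of $A_P^k$. Hence, replacing $A$ and $\Gamma$ by their powers of exponent $n!$, we may always assume that all the phases are aperiodic. This does not affect power positivity on $\Gamma$.

We also regard each single state, with no edges, as a \emph{trivial phase} having $\Lambda_P=0$ and $\beta_P=0$.

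\begin{definition}
Let $P$ and $Q$ be phases, at most one of them trivial, with states $i\in P$ and $j\in Q$. Let $k\geq1$, and let $c\subset k\ZZ\times\ZZ^d$ be a coset of
\[
\bigl(\Lambda_P\cap(k\ZZ\times\ZZ^d)\bigr)+\bigl(\Lambda_Q\cap(k\ZZ\times\ZZ^d)\bigr).
\]
These data form a \emph{passage} if some walk from $i$ to $j$ has its type in $c$, while no walk from $j$ to $i$, not even the empty one, has its type in $-c$. For a passage we put
\[
s_m(x)=\sum_{\alpha:\ (m,\alpha)\in c}a^m_{ij}(\alpha)\,x^\alpha .
\]
\end{definition}

\begin{theorem}\label{graph}
Let $A$ be a complex matrix of Laurent polynomials, carried by a graph $\Gamma$ whose phases are aperiodic. Then $A$ is power positive on $\Gamma$ if and only if the following conditions hold for every $x>0$.
\begin{enumerate}
\item[(a)] For every nontrivial phase $P$ the matrix $A_P(x)$ is power positive, and $\rho(A_P(\zeta x))<\beta_P(x)$ for all $\zeta\in\TT^d$ such that $\zeta^\alpha\neq1$ for some $\alpha\in L_P$.
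\item[(b)] For every passage there is $\ep>0$ such that, for divisible $m$,
\[
s_m(x)\geq\ep\sum_{l=0}^m\beta_P(x)^l\beta_Q(x)^{m-l}.
\]
\end{enumerate}
\end{theorem}

The proof combines Remark \ref{strict} with a study of extreme harmonic functions. These play the role of the pure traces in Handelman's work \cite{H86,H09}, and we identify them through the exchangeability of excursions, as in \cite{DF}.

\begin{proof}
Let $A$ be power positive on $\Gamma$. By \eqref{convex} some power of $A_P$ is positive on the corresponding power of $P$, and (a) follows as in the proof of necessity in Theorem \ref{main}.

Given a passage, take a walk from $i$ to $j$ with type in $c$. By aperiodicity we can pad it with a closed walk in $P$ or in $Q$, keeping its type in $c$, so that its length $m_0$ is as divisible as we wish. Then the edges of $\Gamma^{m_0}$ have positive weight, and $A_P(x)^{m_0}$ and $A_Q(x)^{m_0}$ are positive for nontrivial phases. For $m_0\mid m$, consider the walks in $\Gamma^{m_0}$ made of a closed walk at $i$ in $P^{m_0}$, the edge just constructed, and a closed walk at $j$ in $Q^{m_0}$. No walk has two such factorizations, since otherwise a part of it would go from $j$ to $i$ with type in $-c$. So
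\[
s_m(x)\geq\ep'\sum_{m_0\mid l,\ 0\leq l<m}\bigl(A_P(x)^l\bigr)_{ii}\bigl(A_Q(x)^{m-m_0-l}\bigr)_{jj}
\]
for some $\ep'>0$, and (b) follows from the Perron--Frobenius theorem.

We prove the converse by induction on the largest dimension of the polytopes $W(P)$. Conditions (a) and (b) pass from $(A,\Gamma)$ to $(A^k,\Gamma^k)$, because a passage of $\Gamma^k$ is a passage of $\Gamma$. So we may pass to powers freely.

\emph{Step 1: the diagonal blocks.} Let $P$ be a strong component with an edge. By aperiodicity $\Lambda_P=\ZZ(1,\alpha_0)\oplus(0\times L_P)$ for some $\alpha_0$. Divide $A_P$ by $z^{\alpha_0}$, apply a diagonal similarity by monomials so that all displacements lie in $L_P$, and use a basis of $L_P$ as variables. By (a) the resulting matrix satisfies (i) and (N2). If $L_P=0$ it is constant and power positive, and we are done.

Otherwise pass to a power for which $W(P)$ has integer vertices, and form the truncations $T_{F,N}$ of $P$ for the facets of $W(P)$. Their phases are copies of phases of $\Gamma$ of dimension less than $\dim W(P)$, so they satisfy (a). Consider a passage of $T_{F,N}$ from $(i,r)$ to $(j,r')$, so that $r\leq r'$. The level is constant on its coset $c$. Hence every walk of $\Gamma$ from $i$ to $j$ with type in $c$ has depth $r'-r$ and lifts to the truncation. A walk from $j$ to $i$ with type in $-c$ would have depth $r-r'\geq0$, so it would be flat and would lift as well. Thus the passage is a passage of $\Gamma$ with the same sums $s_m$, and (b) holds.

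By induction every $T_{F,N}$ is power positive on its graph. In particular, for each vertex $V$ of $W(P)$ and divisible $m$, the monomial $z^{mV}$ occurs in the trace of $A_P^m$. So $W(P)\subset W(A_P)$, and the opposite inclusion is clear. By Remark \ref{strict}, $A_P$ is power positive on $P$.

\emph{Step 2: a minimal bad block.} The strong components, including those without edges, are ordered by accessibility. Call a pair $(\cI,\cJ)$ of components \emph{good} if, for divisible $m$, the edges of $\Gamma^m$ from $\cI$ to $\cJ$ have positive weight. Suppose that some pair is not good, and choose one for which the interval from $\cI$ to $\cJ$ is minimal. By Step 1, $\cI\neq\cJ$. After passing to a power, all the edges on walks from $\cI$ to $\cJ$ have positive weight, except possibly the \emph{direct} edges from $\cI$ to $\cJ$. One of the two components has an edge, for otherwise the pair would be good.

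For given endpoints, the walks through a direct edge have their types in finitely many cosets of $\Lambda_\cI+\Lambda_\cJ$, and these are passages. By (b) and Baire's theorem, as in the proof of (N1), the coefficients in these cosets are real for divisible $m$. So we may assume that the direct edges have real weights.

If the edges of $\Gamma^m$ from $\cI$ to $\cJ$ were all positive for one $m$, the same would hold for its multiples. So there are $i\in\cI$, $j\in\cJ$ and, for infinitely many $m$, an edge $(i,j,\alpha_m)$ of $\Gamma^m$ with $a^m_{ij}(\alpha_m)\leq0$.

\emph{Step 3: an extreme harmonic function.} A \emph{cell} is a triple $\omega=(a,\sigma,b)$ with $a\in\cI$, $\sigma\in\ZZ^{1+d}$ and $b\in\cJ$. A \emph{bridge} in $\omega$ is a walk of type $\sigma$ from $a$ to $b$ with no interior state in $\cI\cup\cJ$. The total weight of the bridges in $\omega$ can be written as $H(\omega)-D(\omega)$, where $H,D\geq0$, the support of $H$ is the set of cells containing a bridge, and $D$ is supported on a finite part of it. If $\lambda$ is a walk in $\cI$ ending at $a$ and $\mu$ is a walk in $\cJ$ starting at $b$, concatenation defines a cell $\lambda\omega\mu$. For a function $\varphi$ on cells, write $\varphi(H)=\sum_\omega\varphi(\omega)H(\omega)$, and likewise for $D$.

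Let $\varphi_m(\omega)$ be the sum of $w(\lambda)w(\mu)$ over the pairs with $\lambda\omega\mu=(i,(m,\alpha_m),j)$. Then $0<\varphi_m(H)\leq\varphi_m(D)$. We rescale $\varphi_m$ so that $\varphi_m(D)=1$.

Add to $\cI$ a state $\partial$ with edges $\partial\to i$ and $\partial\to\partial$. Add to $\cJ$ a state $\partial'$ with edges $j\to\partial'$ and $\partial'\to\partial'$. The new edges have weight $1$ and type $0$. Extend $\varphi_m$ to the new cells by omitting $\lambda$ when $a=\partial$, and $\mu$ when $b=\partial'$. Then $\varphi_m$ is \emph{harmonic}, that is,
\[
\varphi(\omega)=\sum_{e\text{ in $\cI$ ending at }a}w(e)\varphi(e\omega)=\sum_{e\text{ in $\cJ$ starting at }b}w(e)\varphi(\omega e).
\]

Let $\Omega$ be the set of cells $\lambda\omega\mu$ with $H(\omega)>0$. Consider the nonnegative harmonic functions $\varphi$ on $\Omega$ which vanish at all the cells $(\partial,\sigma,\partial')$ and satisfy $\varphi(H)\leq1$. They are pointwise bounded, so by Fatou's lemma they form a compact convex set for pointwise convergence. A limit point of the $\varphi_m$ belongs to this set. Maximizing the continuous linear function $\varphi(D)$ we find an extreme point $\varphi$ with
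\begin{equation}\label{bad}
\varphi(H)\leq1\leq\varphi(D)<\infty .
\end{equation}
By extremality, every harmonic function between $0$ and $\varphi$ is a multiple of $\varphi$.

\emph{Step 4: the form of $\varphi$.} For $\omega\in\Omega$ let $\mathbf P_\omega$ be the measure on pairs of infinite walks, extending $\omega$ to the left and to the right, which gives mass $w(\lambda)w(\mu)\varphi(\lambda\omega\mu)$ to the pairs beginning with $(\lambda,\mu)$. Call an event $E$ \emph{invariant} if it is unaffected when finite initial pieces of the two walks are absorbed into the cell. For such an event $\omega\mapsto\mathbf P_\omega(E)$ is harmonic, so it equals $s\varphi$ for a constant $s$. Then $\mathbf P_\omega(E\cap E')=s\mathbf P_\omega(E')$ for cylinders $E'$, and hence for all events $E'$. Thus $s\in\{0,1\}$, and invariant quantities are almost surely constant.

In particular the sets $P$ and $Q$ of edges used infinitely often on the left and on the right are constant. They are strongly connected, and they are not both added loops. Fix states $a\in P$ and $b\in Q$. The far cells of the form $(a,\sigma,b)$ met by the pair of walks have $\sigma$ in one coset $c$ of $\Lambda_P+\Lambda_Q$, and this coset is constant too.

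An \emph{excursion} is a closed walk in $P$ at $a$, or in $Q$ at $b$, with no intermediate visit to that state. Call $(\lambda,\mu)$ \emph{reduced} if $\lambda$ starts at $a$ and does not begin with an excursion, and $\mu$ ends at $b$ and does not end with one. For $\omega=(a,\sigma,b)\in\Omega$ let $g(\omega)$ be the $\mathbf P_\omega$-measure of the pairs lying entirely in $P$ and $Q$. Cutting each walk at the first point from which it consists of excursions, we get
\begin{equation}\label{last}
\varphi(\omega)=\sum_{(\lambda,\mu)\text{ reduced}}w(\lambda)w(\mu)\,g(\lambda\omega\mu),\qquad\omega\in\Omega .
\end{equation}
So $g$ is not identically zero. It vanishes when $\sigma\notin c$.

On the event defining $g(\omega)$, the left excursions begin with $\kappa_1,\dots,\kappa_r$ on a set of measure $w(\kappa_1)\cdots w(\kappa_r)g(\omega+\kappa_1+\dots+\kappa_r)$, where the types are added to $\sigma$. So they are exchangeable. By de Finetti's theorem each excursion $\kappa$ has a limiting frequency, whose mean is the probability that the first excursion is $\kappa$. The frequency is invariant, so it is a constant $\pi(\kappa)$. The same holds on the right. Hence
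\[
w(\kappa)\,g(\omega+\kappa)=\pi(\kappa)\,g(\omega),
\]
and $\sum_\kappa\pi(\kappa)=1$ on each side.

It follows that the product of the numbers $\pi(\kappa)/w(\kappa)$ over a finite family of excursions depends only on their total type. These numbers are positive. Indeed, since every edge of $P$ is used infinitely often, the product is positive for closed walks at $a$ that use every edge as often as we like. By Euler's theorem such a walk can be rearranged so as to contain a given excursion. The product therefore extends to a homomorphism from $\Lambda_P+\Lambda_Q$, and then from $\ZZ^{1+d}$, to the positive reals. Write it as $\xi(m,\alpha)=t^mx^\alpha$. Any two cells $(a,\sigma,b)$ with $\sigma\in c$ have a common extension by excursions. So there is $g_0>0$ such that $g(a,\sigma,b)=g_0\,\xi(\sigma)$ on all such cells of $\Omega$.

\emph{Step 5: the contradiction.} If $P$ is the loop at $\partial$, the reduced walks $\lambda$ correspond to the walks in $\cI$ starting at $i$. In this case we replace $P$ by the trivial phase $\{i\}$ and $a$ by $i$.

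Otherwise we claim that $P$ is a phase. Let $P^*$ be a minimal phase containing it. By minimality, the mean of a closed walk using all the edges of $P$ lies in the relative interior of $W(P^*)$. So it is a convex combination, with positive rational coefficients, of the means of all the simple cycles of $P^*$. Hence some closed walk $\lambda'$ at $a$ uses all the edges of $P^*$ and has its type in $\Lambda_P$. If $P\neq P^*$, we can rotate $\lambda'$ so that it does not begin with an excursion. Take a positive term of \eqref{last} and replace $\lambda$ by $\lambda'\lambda''\lambda$, where $\lambda''$ runs over the closed walks at $a$ in $P$. The resulting terms have infinite sum, because $\sum_\kappa\pi(\kappa)=1$. This is impossible, so $P=P^*$. The same applies to $Q$.

Since $\cI\neq\cJ$, the data $P,Q,a,b,c$ form a passage with $k=1$. Put $u_l=t^l(A_P(x)^l)_{aa}$ and $u'_l=t^l(A_Q(x)^l)_{bb}$. If $P$ is nontrivial, $u_l$ is the renewal sequence of the probability distribution $\pi$, so $u_l\leq1$ and $\sum u_l=\infty$. As $A_P(x)$ is primitive, $t\beta_P(x)=1$ and $u_l$ has a positive limit. The same holds for $Q$. Let
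\[
Z_m=\sum\bigl(H(\omega)-D(\omega)\bigr)w(\lambda)w(\mu)\,\xi(\sigma),
\]
the sum being over the cells $\omega$ and the reduced pairs such that $\lambda\omega\mu=(a,\sigma,b)$, with $\sigma\in c$ of length $m$. By \eqref{bad} and \eqref{last}, the series $\sum Z_m$ converges absolutely, and its sum is $(\varphi(H)-\varphi(D))/g_0\leq0$.

Every walk from $a$ to $b$ factors uniquely into excursions in $P$, a bridge extended by a reduced pair, and excursions in $Q$. So $t^ms_m(x)=\sum_{l,l'}u_lZ_{m-l-l'}u'_{l'}$. On the other hand $t^m\sum_l\beta_P(x)^l\beta_Q(x)^{m-l}$ equals $m+1$ if both phases are nontrivial, and $1$ otherwise. By dominated convergence the quotient of these two sequences tends to a positive multiple of $\sum Z_m\leq0$. This contradicts (b), so all pairs of components are good.
\end{proof}

\section{Consequences}
\subsection{The case of one variable}
For $d=1$ the polytope $W$ is an interval or a point. At each end of the interval the truncations are finite block triangular Toeplitz matrices. So Theorem \ref{main} reduces the infinite problem to the finite matrices studied in \cite{TCD}, and the reduction is effective. The use of Berstel's theorem below follows \cite{DOW}.

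\begin{corollary}\label{decide}
It is decidable whether a given matrix of Laurent polynomials in one variable, with complex algebraic coefficients, has a primitive power.
\end{corollary}

\begin{proof}
First, for two such matrices $X$ and $Y$ one can decide whether $X^k=Y^k$ for some $k$. The roots of unity that are quotients of eigenvalues of $X\oplus Y$ have degree at most $4n^2$ over the number field generated by the coefficients. So we can compute a common multiple $k_0\geq n$ of their orders. For $m\geq1$ the entries of $X^{k_0m}-Y^{k_0m}$ are nondegenerate exponential polynomials in $m$. Hence $X^k=Y^k$ for some $k$ if and only if $X^{k_0}=Y^{k_0}$.

Condition (i) holds if and only if some power of $A$ is real and, for every $x>0$, the matrix $A(x)$ has the properties in point 1 of Theorem \ref{known}. The former is decided by comparing $A$ with the matrix of conjugate coefficients, and the latter by Tarski's theorem.

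Assume (i), and let $\zeta\in\TT$ be algebraic. If the identity in (ii) holds, then $A(\zeta)$ has a simple dominant eigenvalue $\omega_0\lambda_1(A(1))$ with $\omega=\omega_0^k$. Moreover $D$ is, up to a scalar, the entrywise quotient of the dominant eigenvectors of $A(\zeta)$ and $A(1)$. So the identity can be tested with $X=A(\zeta z)$ and $Y=\omega_0DA(z)D^{-1}$. The set of $\zeta$ satisfying the hypothesis of (ii) for some $x$ is semialgebraic. If it is finite, we test each of its points. Otherwise it contains an algebraic point of infinite order, and it is enough to test this point, because each $\Theta_k$ is a closed group. Thus (ii) is decidable.

Now pass to a real power for which $W$ has integer endpoints. If $W$ is a point, (iii) is empty. Otherwise fix an endpoint. Multiplying by a monomial, and replacing $z$ by $1/z$ if needed, we may assume that it is the left endpoint and that it equals $0$. The characteristic polynomial is then $\chi(\lambda)+z\chi_1(\lambda,z)$, with $\chi$ and $\chi_1$ polynomials. By \eqref{level} and the Cayley--Hamilton theorem, $\chi(A)^rA^m$ has no term of degree less than $r-C$. So for each $\gamma\in\ZZ$ the sequence $m\mapsto a^m_{ij}(\gamma)$ satisfies a known linear recurrence. Along the large multiples of a computable integer it is a computable nondegenerate exponential polynomial.

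Say that $(i,j,\gamma)$ \emph{passes} if this exponential polynomial is zero, or has a single base of largest modulus whose polynomial has a positive leading coefficient. This is decidable. If all the triples pass at both endpoints, then (iii) holds. Conversely, if some power of $A$ is nonnegative, then for divisible $m$ the sequence is zero or is an entry of the powers of a nonnegative truncation, evaluated at $z=1$. So every triple passes, by Berstel's theorem.

After checking (i) and (ii), search in parallel for a primitive power and for a triple that does not pass. By Theorem \ref{main} exactly one of the two searches succeeds.
\end{proof}

\subsection{The case of matrices without cancellations}
\begin{corollary}\label{generic}
Suppose that $\Gamma(A^m)=\Gamma(A)^m$ for all $m$. Then $A$ is power nonnegative if and only if $A^{n!}$ and its graph satisfy conditions (a) and (b) of Theorem \ref{graph}. Among the real matrices with a given graph, the hypothesis holds outside a countable union of algebraic hypersurfaces. In particular it holds when the nonzero coefficients of $A$ are algebraically independent over $\QQ$.
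\end{corollary}

\begin{proof}
Under the hypothesis, $A$ is power nonnegative if and only if it is power positive on $\Gamma(A)$. The weight of an edge of $\Gamma(A)^m$ is a nonzero polynomial, with integer coefficients, in the weights of the edges of $\Gamma(A)$.
\end{proof}

The last example shows that condition (b) cannot be replaced by finitely many polynomial inequalities with algebraic coefficients.

\begin{example}
Let $f=(z_1+z_1^{-1}+z_2+z_2^{-1})/8$, let $\tau>0$, and consider
\[
A=\begin{pmatrix}1&1&-\tau\\0&f&1\\0&0&0\end{pmatrix}.
\]
We have $(A^m)_{13}=-\tau+\sum_{l=0}^{m-2}f^l$, and all the other entries of $A^m$ are nonnegative. The only coefficient that can be negative is the constant term of $(A^m)_{13}$. It is the sum $s_m$ of a passage from the loop at the first state to the third state. Therefore $A$ is power nonnegative if and only if
\[
\tau<\sum_{l\geq0}\binom{2l}{l}^2 64^{-l}=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\frac14\sin^2\theta}} ,
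\]
and in that case it is power positive on its graph. The threshold is transcendental, by Schneider's theorem \cite{Sch} that the quotient by $\pi$ of a nonzero period of an elliptic curve over the algebraic numbers is transcendental.
\end{example}

\end{document}
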